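# The Secrecy Horizon of a Single-Input Encrypted Controller That Discloses Its Residue Signal

Claude

*Autonomous unpublished manuscript*

**Abstract**—A recent Learning With Errors (LWE) based scheme lets an encrypted controller disclose its residue signal and nothing more. We ask how long the sensor input stays secret once the residue is public. We consider observable single-input single-output controllers with $k\ge1$ zeros, none at the origin, and an eavesdropper whose only prior knowledge is the control parameters and a bound $B$ on the integer input. Suppose first that the controller is fixed and the prime modulus $q$ is large enough to exclude wrap-around. Unless a zero is a root of unity, the worst-case number of samples needed to determine the input is $(\log_2B)/h_{\min}+O(1)$, where $h_{\min}$ is the least Weil height of a zero. From then on, all controller signals can be read without the key. We then allow wrap-around and set $\lambda=k\log_2q$. If $2B\le q/\lambda^2$ and no zero has small multiplicative order modulo $q$, this horizon is $O(\lambda\log^3\lambda)$. For fixed $k$ and $q\to\infty$, the longest such horizon divided by $\lambda$ has upper limit exactly $1/\log_2\mu_\infty$, where $\mu_\infty$ is the infimum of the Mahler measures greater than one. A bound $O(\lambda)$ is therefore equivalent to Lehmer's conjecture.

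## I. Introduction

Encrypted control protects the signals of a networked system by evaluating the controller on ciphertexts [3]. It also hides anomalies, so detection has usually required interaction with a trusted party [4]. Jang, Lee, Kim, Tanaka, and Shim [1] removed this requirement. They modify the LWE based scheme of [5] so that the masks follow the zero-dynamics of the controller, which makes the residue appear in the clear. The method was extended to multi-sensor observers in [2].

The security theorem of [1] shows that the modified ciphertexts reveal no more than standard ciphertexts together with the residue. It leaves open what the residue itself reveals. Both [1] and [2] argue informally that a noisy residue carries little useful information.

Classical system inversion [6] gives a partial answer. Over $\mathbb R$, the output determines the input up to a trajectory of the zero-dynamics. Stable zeros give asymptotic recovery, zeros near the unit circle make recovery slow, and zeros on it leave a permanent ambiguity. An encrypted controller, however, discloses an exact function of an integer signal, and this changes the answer.

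In this paper, we study the *secrecy horizon*, the number of samples after which a bounded input is determined exactly. The results concern observable single-input single-output controllers without a zero at the origin (Assumption 1).

- In the absence of wrap-around, we give a formula for the remaining uncertainty, sharp up to an additive constant for inputs within half of the allowed range (Theorem 1). A simple zero hides $\log_2B$ bits and releases them at a rate equal to its Weil height. Only roots of unity hide anything forever.
- With wrap-around allowed, we bound the horizon of every controller without zeros of small multiplicative order, provided $2B\le q/\lambda^2$ (Theorem 2). We also find the exact asymptotic constant for the best such controller (Theorem 3).
- We give a keyless decoder (Proposition 2). For the two-mass-spring design of [1], recomputed from its printed model and with sensor range $\pm10$, the horizon is between 9 and 13 samples.

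These results are consistent with the security theorem of [1] and do not attack LWE.

Several earlier works are close in technique. Left invertibility with finite inputs and quantized outputs was studied in [7]. Dubbini and Monge [8] described the lattice of integer recurrence sequences of fixed length and related a density problem to the Mahler measure. We need the number of short vectors of that lattice, uniformly in the length and the radius. Our decoder is related to the lattice attacks on truncated congruential generators [9].

The closest result to Theorem 2 is a lemma of Konyagin [10]; see [12, Lemma 6]. It implies a horizon $O(\log q\,(\log\log q)^4)$ for one zero of large multiplicative order, under a weaker amplitude restriction than ours. Breuillard and Varjú extended it to sums of geometric sequences with ratios in prime fields [11, Proposition 24]. They also reformulated Lehmer's conjecture as a counting problem in finite fields [13]. We borrow Konyagin's strategy of lifting a modular recurrence to $\mathbb Z$ by the pigeonhole principle. We combine it with a Hankel matrix inequality that allows repeated zeros and zeros in extension fields, and that is tight enough to give the exact constant.

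Section II formulates the problem, and Section III solves it. Section IV treats controllers designed over $\mathbb R$, Section V gives an example, and Section VI concludes.

*Notation:* We write $\log$ for $\log_2$ and $[a]_+:=\max\{a,0\}$. The field $\mathbb Z_q$ is represented by $\mathbb Z\cap[-q/2,q/2)$, and $\equiv$ denotes congruence modulo $q$. The infinity and Euclidean norms are $\|\cdot\|$ and $\|\cdot\|_2$. For a polynomial $g=\sum g_iz^i$, let $\|g\|_1:=\sum|g_i|$. For $d=(d(0),\dots,d(T-1))$, the sequence $g(\sigma)d$ has entries $\sum_ig_id(t+i)$ for $0\le t<T-\deg g$. An integer polynomial is *primitive* if its coefficients have no common factor.

## II. Preliminaries and Problem Formulation

### A. Residue-disclosing encryption scheme

Let $q$ be prime, and consider the controller

$$
\begin{aligned}
x(t+1)&=Fx(t)+Gy(t)\bmod q,\qquad x(0)=x^{\sf ini}\in\mathbb Z_q^n,\\
u(t)&=Px(t)\bmod q,\\
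r(t)&=Hx(t)+Jy(t)\bmod q,
\end{aligned}\tag{1}
$$

with public integer matrices and scalar input $y$, output $u$, and residue $r$. Define

$$a(z):=\det(zI-F),\qquad Z(z):=a(z)\left(H(zI-F)^{-1}G+J\right)\in\mathbb Z[z].$$

By the Cayley–Hamilton theorem, every trajectory satisfies

$$a(\sigma)r\equiv Z(\sigma)y.\tag{2}$$

**Assumption 1.** The pair $(F,H)$ is observable over $\mathbb Z_q$. The polynomial $Z$ has degree $k\ge1$, and $q$ divides neither its leading nor its constant coefficient.

This assumption is in force throughout. Let $f$ be $Z$ divided by the greatest common divisor of its coefficients. We call $f$ the *zero polynomial* and its roots the *zeros*.

The scheme of [1] starts from LWE masks $b^{\sf ini}=A^{\sf ini}\mathsf{sk}+e^{\sf ini}$ and $b(t)=A(t)\mathsf{sk}+e(t)$. With a public invertible matrix $[V_1,V_2]$, it writes $b^{\sf ini}\equiv V_1\xi+V_2\eta$, where $\xi\in\mathbb Z_q^k$ is the initial state of the zero-dynamics. The ciphertexts are

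$$
\begin{aligned}
\mathsf{Enc}_{\sf ini}(x^{\sf ini})&=[\,x^{\sf ini}+V_1\xi,\ A^{\sf ini},\ V_2\eta\,]\bmod q,\\
\mathsf{Enc}_t(y(t))&=[\,y(t)+\kappa_\xi(t),\ A(t),\ b(t)-\kappa_\xi(t)\,]\bmod q.
\end{aligned}\tag{3}
$$

Here $\kappa_\xi$ is a public linear function of $\xi$. Its defining property is that (1), started at $V_1\xi$ and driven by $\kappa_\xi$, has zero residue [1, Lemmas 1 and 2]. We denote the first entry of $\mathsf{Enc}_t(y(t))$ by $c(t)$.

### B. Heights of zeros

The *Mahler measure* of $g=g_e\prod_{i=1}^e(z-\alpha_i)$ is

$$M(g):=|g_e|\prod_i\max\{1,|\alpha_i|\}.$$

It is multiplicative, and $M(g)\le\|g\|_2$ by Landau's inequality. If $g$ is the primitive minimal polynomial of $\alpha\ne0$, the *Weil height* of $\alpha$ is

$$h(\alpha):=\frac{\log M(g)}{\deg g}.$$

We let $\theta(\alpha)$ be the fraction of the roots of this $g$ that lie on the unit circle. By Kronecker's theorem, $h(\alpha)=0$ exactly when $\alpha$ is a root of unity. See [14, Chapter 1] for these facts.

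Let $\mu(\ell)$ be the least Mahler measure greater than one of an integer polynomial of degree at most $\ell$, and let $\mu_\infty:=\inf_\ell\mu(\ell)$. Lehmer [15] found a polynomial of measure $1.17628\ldots$, and Lehmer's conjecture asserts that $\mu_\infty>1$. The bounds of Dobrowolski [16] and Voutier [17] give, for an absolute constant $c_0>0$,

$$\ln\mu(\ell)\ge c_0\Big(\frac{\ln\ln\ell}{\ln\ell}\Big)^3\quad(\ell\ge3),\qquad\ln\mu(\ell)\ge\frac{2}{(\ln3\ell)^3}\quad(\ell\ge2).\tag{4}$$

### C. Problem formulation

Fix a positive integer $B<q/2$, and call an integer input *admissible* if $\|y\|\le B$. The eavesdropper knows the matrices in (1) and the bound $B$. It knows nothing about $x^{\sf ini}$ or the plant. Its view after $T$ samples consists of $\mathsf{Enc}_{\sf ini}(x^{\sf ini})$ and $\mathsf{Enc}_t(y(t))$ for $t<T$.

For $T\ge k$ and an admissible $y\in\mathbb Z^T$, define the *candidate set*

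$$\mathcal C_T(y):=\{y'\in\mathbb Z^T:\ \|y'\|\le B,\ f(\sigma)(y'-y)\equiv0\}.$$

The next proposition shows that this set describes what the eavesdropper knows.

**Proposition 1.** Let $T\ge k$.

1. The view determines $\mathcal C_T(y)$. Once $y(0),\dots,y(k-1)$ are known, $x^{\sf ini}$ and all values of $y$, $x$, and $u$ can be computed from the ciphertexts as they arrive.
2. Under the decisional LWE assumption, for every $y'\in\mathcal C_T(y)$ there is an initial state $x'$ such that $(x^{\sf ini},y)$ and $(x',y')$ give computationally indistinguishable views.

*Proof.* By (2), $f(\sigma)\kappa_\xi\equiv0$. If $\kappa_\xi=0$, observability gives $V_1\xi\equiv0$, so $\xi=0$. Thus $\xi\mapsto\kappa_\xi$ is a bijection onto the $k$-dimensional solution space of this recurrence.

It follows that $f(\sigma)c\equiv f(\sigma)y$, which determines $\mathcal C_T(y)$. Moreover, $k$ known input samples give $k$ samples of $\kappa_\xi$, and hence $\xi$. Subtracting $V_1\xi$ and $\kappa_\xi(t)$ from the first columns of (3) gives $x^{\sf ini}$ and $y(t)$, and (1) gives the other signals.

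For the second claim, choose $\xi_0$ with $y'-y\equiv\kappa_{\xi_0}$ on the window, and let $x'\equiv x^{\sf ini}+V_1\xi_0$. The LWE assumption lets us replace $b^{\sf ini}$ and the $b(t)$ by independent uniform variables. Then $\xi$, $\eta$, the matrices $A^{\sf ini}$ and $A(t)$, and the last entries $b(t)-\kappa_\xi(t)$ are independent and uniform. The substitution $\xi\mapsto\xi+\xi_0$ preserves their joint law and maps one view to the other. ∎

The *secrecy horizon* $T^*$ is the least $T\ge k$ such that $\mathcal C_T(y)=\{y\}$ for every admissible $y$, with $T^*=\infty$ if there is none. Equivalently, it is the least $T\ge k$ for which

$$d\in\mathbb Z^T,\qquad\|d\|\le2B,\qquad f(\sigma)d\equiv0\tag{5}$$

forces $d=0$. Since $2B<q$, this property persists for all larger $T$.

**Problem 1.** Determine the uncertainty $\log|\mathcal C_T(y)|$ and the horizon $T^*$ of a given controller. Determine also how long $T^*$ can be made by the choice of the controller.

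**Remark 1.** By (2), the first $T+n-k$ residues already determine $\mathcal C_T(y)$. Our upper bounds on the horizon therefore apply, with a delay of $n-k$ samples, to every scheme that discloses $r$ exactly. Additional knowledge, such as a plant model, can only shorten the horizon.

## III. Secrecy Horizon

### A. Bounded integer trajectories of the zero-dynamics

Let $m_\alpha$ be the multiplicity of a complex zero $\alpha$, and define

$$E_f(B,T):=\sum_\alpha\sum_{j=0}^{m_\alpha-1}\big[\log B-T\,h(\alpha)-j\,\theta(\alpha)\log T\big]_+,\tag{6}$$

where $\alpha$ runs over the distinct zeros. Let $\mathcal N_f(B,T)$ be the number of $d\in\mathbb Z^T$ with $\|d\|\le B$ and $f(\sigma)d=0$ over $\mathbb Z$. The following lemma estimates this number uniformly in $B$ and $T$.

**Lemma 1.** Let $f$ be any integer polynomial of degree $k\ge1$ with $f(0)\ne0$. There is a constant $C_f$ such that, for all real $B>0$ and all $T\ge k$,

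$$|\log\mathcal N_f(B,T)-E_f(B,T)|\le C_f.$$

The proof treats integrality as boundedness in the $p$-adic absolute values, a viewpoint familiar from the entropy formula of [19]. We first recall the tools.

Let $K$ be a number field of degree $D$. For each place $v$, let $|\cdot|_v$ extend the usual real or $p$-adic absolute value. Let $K_v$ be the completion and $n_v$ the local degree. For nonzero $\alpha\in K$,

$$\prod_v\max\{1,|\alpha|_v\}^{n_v}=2^{Dh(\alpha)}.\tag{7}$$

We use two classical facts, with positive constants depending only on $K$.

- **(F1)** Let the radii $R_v>0$ equal one for almost all $v$ and lie in the value group for finite $v$. At most $C\max\{1,\prod_vR_v^{n_v}\}$ elements $\beta\in K$ satisfy $|\beta|_v\le R_v$ for all $v$ [18, Chapter V, §1].
- **(F2)** The field $K$ is a lattice in its adele ring $\mathbb A_K$ [18, Chapter VII]. Hence, by Blichfeldt's pigeonhole principle, if $\Omega\subset\mathbb A_K^s$ is compact, then $\Omega-\Omega$ contains at least $C^{-s}\operatorname{vol}(\Omega)$ points of $K^s$.

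*Proof of Lemma 1.* Below, $C$ denotes constants depending only on $f$. Choose one zero $\alpha$ from each conjugacy class. Every rational solution of the recurrence has a unique expression

$$d(t)=\sum_\alpha\operatorname{Tr}_{\mathbb Q(\alpha)/\mathbb Q}\big(p_\alpha(t)\alpha^t\big),\qquad p_\alpha\in\mathbb Q(\alpha)[t],\quad\deg p_\alpha<m_\alpha.\tag{8}$$

Indeed, the sequences $t^j\alpha^t$ are linearly independent, and both sides range over $\mathbb Q$-spaces of dimension $k$.

Fix one such $\alpha$, and write $K=\mathbb Q(\alpha)$, $p=p_\alpha$, and

$$\rho_j:=B\,2^{-Th(\alpha)}\,T^{-j\theta(\alpha)}.$$

The conjugates of $\alpha$ contribute the factor $\prod_{j<m_\alpha}\max\{1,\rho_j\}^D$ to $2^{E_f(B,T)}$. Put $B_v=B$ at infinite places and $B_v=1$ at finite places.

*Upper bound.* Shifting $d$ by $\tau$ replaces $p(t)$ by $\alpha^\tau p(t+\tau)$. The coefficients of this polynomial are therefore linear forms in $d(\tau),\dots,d(\tau+k-1)$ that do not depend on $\tau$. Hence there are constants $c_v$, equal to one for almost all $v$ and in the value group for finite $v$, such that every counted $d$ satisfies

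$$|\text{each coefficient of }\alpha^\tau p(t+\tau)|_v\le c_vB_v\quad\text{for all }v\text{ and }0\le\tau\le T-k.\tag{9}$$

Let $N_j(B)$ be the number of $p$ of degree at most $j$ satisfying (9), with $N_{-1}=1$. Let $\beta$ be the coefficient of $t^j$ in such a $p$. Taking $\tau=0$ and $\tau=T-k$ gives

$$|\beta|_v\le c_vB_v\max\{1,|\alpha|_v\}^{-(T-k)}.$$

At an infinite place with $|\alpha|_v=1$, this improves to $|\beta|_v\le CBT^{-j}$. To see this, we may assume $j\ge1$ and $T\ge4k$. The constant coefficients in (9) give $|p(\tau)|_v\le c_vB$. The $j$-th difference of $p$ with step $\Delta=\lfloor(T-k)/j\rfloor\ge T/(2j)$ equals $j!\Delta^j\beta$, and its absolute value is at most $2^jc_vB$.

The local degrees of these places sum to $D\theta(\alpha)$. By (7) and (F1), $\beta$ takes at most $C\max\{1,\rho_j\}^D$ values. Two polynomials with the same $\beta$ differ by one of lower degree that satisfies (9) with $2B$. Thus

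$$N_j(B)\le C\max\{1,\rho_j\}^D\,N_{j-1}(2B).$$

Induction on $j$ and multiplication over the conjugacy classes give the upper bound.

*Lower bound.* The sequence $\rho_j$ is nonincreasing. Let $s$ be the number of $j<m_\alpha$ with $\rho_j\ge1$. If $s=0$, take $p=0$. Otherwise, set $t_v=T$ if $|\alpha|_v>1$, and $t_v=0$ if not. For a small constant $\varepsilon>0$, let $\Omega_v$ consist of the polynomials $\sum_{j<s}\beta_j(t-t_v)^j$ over $K_v$ with

$$
|\beta_j|_v\le\max\{1,|\alpha|_v\}^{-T}\cdot
\begin{cases}
1,&v\text{ finite},\\
\varepsilon B,&v\text{ infinite},\ |\alpha|_v\ne1,\\
\varepsilon BT^{-j},&v\text{ infinite},\ |\alpha|_v=1.
\end{cases}
$$

The change from the basis $(t-t_v)^j$ to the basis $t^j$ has determinant one. By (7), the set $\Omega=\prod_v\Omega_v$ has volume at least $C^{-1}\prod_{j<s}(\varepsilon\rho_j)^D$. By (F2), $\Omega-\Omega$ contains at least a constant multiple of that many polynomials $p\in K[t]$.

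Take such a $p$ and an integer $0\le t\le T$. At finite places $|p(t)\alpha^t|_v\le1$, so $p(t)\alpha^t$ is an algebraic integer. At infinite places $|p(t)\alpha^t|_v\le C\varepsilon B$. This holds because $t^j|\alpha|_v^t$, $(t/T)^j$, and $(T-t)^j|\alpha|_v^{t-T}$ are bounded when $|\alpha|_v$ is less than, equal to, and greater than one, respectively.

For small enough $\varepsilon$, each trace in (8) is thus an integer of magnitude at most $B/k$. Distinct choices of $(p_\alpha)$ give distinct $d$, which proves the lower bound. ∎

We can now answer the first part of Problem 1 when the modulus excludes wrap-around.

**Theorem 1.** Suppose that $q>2B\|f\|_1$. There is a constant $C$, depending only on $f$, such that the following hold.

1. For every $T\ge k$ and admissible $y$, we have $\log|\mathcal C_T(y)|\le E_f(B,T)+C$. If $\|y\|\le B/2$, then also $\log|\mathcal C_T(y)|\ge E_f(B,T)-C$.
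2. If some zero is a root of unity, then $T^*=\infty$.
3. Otherwise, with $h_{\min}:=\min_\alpha h(\alpha)>0$,
$$\Big|T^*-\frac{\log B}{h_{\min}}\Big|\le C.$$

*Proof.* If $d$ satisfies (5), then $\|f(\sigma)d\|<q$, so $f(\sigma)d=0$. Therefore $|\mathcal C_T(y)|\le\mathcal N_f(2B,T)$. When $\|y\|\le B/2$, we also have $|\mathcal C_T(y)|\ge\mathcal N_f(B/2,T)$. Doubling $B$ changes (6) by at most $k$, so Lemma 1 gives the first claim.

Suppose that a zero is a primitive $m$-th root of unity. Apply $\prod_p(\sigma^{m/p}-1)$, over the primes $p\mid m$, to the indicator sequence of $m\mathbb Z$. The subset sums of the numbers $m/p$ are distinct modulo $m$, so the result is nonzero with entries in $\{0,\pm1\}$. The $m$-th cyclotomic polynomial annihilates it, because its product with $\prod_p(z^{m/p}-1)$ is divisible by $z^m-1$. This gives a nonzero solution of (5) for every $T\ge k$.

For the last claim, let $B'=2^{Th_{\min}}$. Then $E_f(B',T)=0$, so $\mathcal N_f(B',T)\le2^{C_f}$. A nonzero solution of (5) has at least $B'/(2B)$ integer multiples of norm at most $B'$. It can therefore exist only if $Th_{\min}\le\log B+C_f+1$. Conversely, if $Th_{\min}<\log B-C_f$, then $E_f(B,T)>C_f$, and Lemma 1 provides a nonzero solution. ∎

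**Remark 2.** The location of a zero in the complex plane does not determine how long it hides the input. The zeros $(3\pm4i)/5$ of $5z^2-6z+5$ hide a sinusoid forever over $\mathbb R$. Their height is $\log\sqrt5$, so an integer input is exposed after $2\log_5B+O(1)$ samples. The zero $0.9999$ has a time constant of about $10^4$ samples, yet it releases four decimal digits per sample. Even roots of unity protect little: as $T\to\infty$, formula (6) leaves only $\log B$ bits in total for each distinct one.

### B. Arbitrary systems over $\mathbb Z_q$

A designer might try to escape Theorem 1 by choosing coefficients as large as $q$, so that (5) has solutions that wrap around. We now derive a bound that does not depend on the size of the coefficients. Its main ingredient is the following inequality.

**Lemma 2.** Let $w\in\mathbb Z[z]$ have degree at most $\ell$ and satisfy $w(0)\ne0$. Let $T\ge2\ell$, and let $d\in\mathbb Z^T$ be nonzero with $w(\sigma)d=0$ and $f(\sigma)d\equiv0$. Then $w$ has a primitive divisor $g$, of degree $e\ge1$, such that $g(\sigma)d=0$ and

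$$q^{[e-k]_+}\,M(g)^{T-2e+1}\le\|d\|_2^{\,e}.\tag{10}$$

*Proof.* Extend $d$ to an infinite rational sequence using $w$, and let $g$ be its primitive minimal polynomial. Put $T'=T-e+1$ and

$$\Lambda:=\{x\in\mathbb Z^{T'}:g(\sigma)x=0\}.$$

This lattice has rank $e$ and is the intersection of $\mathbb Z^{T'}$ with a subspace. It therefore has the same covolume as the lattice of integer vectors orthogonal to it. By Gauss's lemma, the coefficient vectors of $z^ig$, for $0\le i<T'-e$, form a basis of the latter lattice.

Each Gram–Schmidt vector of this basis represents a product $\pi g$ with $\pi$ a monic real polynomial. Its length is at least $M(\pi g)\ge M(g)$. Consequently,

$$\operatorname{covol}(\Lambda)\ge M(g)^{T-2e+1}.$$

Now consider the $e\times T'$ Hankel matrix with entries $d(i+j)$. Its rows belong to $\Lambda$. They are independent over $\mathbb Q$: a vanishing combination would vanish for all time, contrary to the minimality of $g$. Write this matrix as $UW$, where the rows of $W$ are a basis of $\Lambda$ and $U\in\mathbb Z^{e\times e}$ is nonsingular.

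Modulo $q$, the rows of $UW$ solve the recurrence $f$, so $UW$ has rank at most $k$. The matrix $W$ has full row rank modulo $q$, because $\mathbb Z^{T'}/\Lambda$ is torsion-free. Hence $U$ has rank at most $k$ modulo $q$, and $q^{[e-k]_+}$ divides $\det U$. Finally, Hadamard's inequality gives $|\det U|\operatorname{covol}(\Lambda)\le\|d\|_2^e$. ∎

From now on, let

$$\lambda:=k\log q,\qquad\ell:=\lfloor\lambda/\log\lambda\rfloor.$$

Thus $\lambda$ is the number of bits in the state $\xi$ of the zero-dynamics. We impose

$$\lambda\ge4,\qquad2B\le q/\lambda^2,\tag{11}$$

which says that the input leaves about $2\log\lambda$ bits of the modulus unused. The next lemma is the pigeonhole step, following [10].

**Lemma 3.** Under (11), there is $w\in\mathbb Z[z]$ that is divisible by $f$ modulo $q$ and satisfies $k\le\deg w\le\ell$, $w(0)\ne0$, and $2B\|w\|_1<q$.

*Proof.* Let $R=\lfloor2^{\lambda/(\ell+1)}\rfloor<\lambda$. There are $(R+1)^{\ell+1}>q^k$ polynomials of degree at most $\ell$ with coefficients in $\{0,\dots,R\}$. Two of them agree modulo $(q,f)$. Take their difference and remove all factors $z$, which are invertible modulo $(q,f)$. The result satisfies $\|w\|_1\le(\ell+1)R<\lambda^2$. It is nonzero modulo $q$, so its degree is at least $k$. ∎

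We call $f$ *nonresonant* if, modulo $q$, it is coprime to every cyclotomic polynomial of degree at most $\ell$. Since Euler's function satisfies $\varphi(m)\ge\sqrt{m/2}$, it suffices that every root of $f$ in the algebraic closure of $\mathbb Z_q$ has multiplicative order greater than $2\ell^2$. At most a fraction $2\ell^3/q$ of the monic polynomials of degree $k$ over $\mathbb Z_q$ are resonant.

**Theorem 2.** Suppose that (11) holds, and let

$$T_0:=2\ell+\Big\lfloor\frac{\lambda}{\log\mu(\ell)}\Big\rfloor=O\bigg(\lambda\Big(\frac{\log\lambda}{\log\log\lambda}\Big)^3\bigg).$$

For every admissible $y$ and every $y'\in\mathcal C_{T_0}(y)$, the difference $y'-y$ is annihilated over $\mathbb Z$ by a product of cyclotomic polynomials of total degree at most $\ell$. If $f$ is nonresonant, then $T^*\le T_0$.

*Proof.* The first bound in (4) gives the order of $T_0$. The second, together with $2\le\ell\le\lambda/2$ and $\ln3\ell\le\lambda/2$, gives $T_0\le\lambda^4$.

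Let $d\ne0$ satisfy (5) with $T=T_0$, and take $w$ from Lemma 3. Then $w(\sigma)d\equiv0$ and $\|w(\sigma)d\|<q$, so $w(\sigma)d=0$. Also, $\|d\|_2\le2B\sqrt{T_0}\le q$. Lemma 2 gives a divisor $g$ of $w$ that annihilates $d$ and satisfies

$$M(g)^{T_0-2e+1}\le q^{\min\{e,k\}}\le2^\lambda.$$

Since $T_0-2e+1>\lambda/\log\mu(\ell)$, we obtain $M(g)<\mu(\ell)$, and hence $M(g)=1$. As $g(0)\ne0$, Kronecker's theorem shows that $\pm g$ is a product of cyclotomic polynomials.

Now let $f$ be nonresonant. Extend $d$ modulo $q$ to an infinite solution of the recurrence $f$. Then $g(\sigma)d$ also solves this recurrence. It vanishes at $T_0-e\ge k$ consecutive times, so it vanishes identically. Because $f$ and $g$ are coprime modulo $q$, we get $d\equiv0$. This contradicts $0<\|d\|<q$. ∎

The next theorem shows that the leading constant in $T_0$ cannot be improved, even for controllers with a single zero. Let $\tau_k(q)$ be the largest horizon among all controllers with a nonresonant zero polynomial of degree $k$, for $B=\lfloor q/(2\lambda^2)\rfloor$.

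**Theorem 3.** For every fixed $k\ge1$, as $q$ runs over the primes,

$$\limsup_{q\to\infty}\frac{\tau_k(q)}{k\log q}=\frac1{\log\mu_\infty},$$

where the right side is $\infty$ if $\mu_\infty=1$. In particular, $\tau_k(q)=O(\log q)$ if and only if Lehmer's conjecture holds.

*Proof.* The upper bound follows from Theorem 2, since $\ell/\lambda\to0$.

For the lower bound, fix a nonconstant irreducible $g_0\in\mathbb Z[z]$ with $M:=M(g_0)>1$. The infimum of such $M$ is $\mu_\infty$. Let $g(z)=g_0(z^k)$, of degree $e\ge k$. This polynomial is primitive and squarefree and has measure $M$. None of its roots is zero or a root of unity. The heights of its roots sum to $\log M$, so Lemma 1 gives

$$\mathcal N_g(B,T)\ge2^{-C_g}B^eM^{-T}\qquad(T\ge e).\tag{12}$$

By Chebotarev's theorem, $g$ splits into linear factors modulo a positive proportion of the primes in $[Q,2Q]$, for large $Q$. Discard the primes that divide its leading or constant coefficient. Discard also those that divide a resultant $\operatorname{Res}(g,z^m-1)$ with $m\le2(k\log2Q)^2$. Each resultant is a nonzero integer of size $2^{O(m)}$, so only $O(\log^4Q)$ primes are discarded.

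For a remaining prime $q$, let $f$ be a monic integer lift of a degree-$k$ factor of $g$ modulo $q$. It is nonresonant. It is also the zero polynomial of a controller satisfying Assumption 1: take $F$ to be the $k\times k$ lower shift matrix, $H=[0,\dots,0,1]$, $J=1$, and $G=[f_0;\dots;f_{k-1}]$.

Modulo $q$, the solutions of the recurrence $f$ form a subspace of index $q^{e-k}$ in the solutions of $g$. If $\mathcal N_g(B,T)>q^{e-k}$, two of the counted sequences lie in the same coset. Their difference is a nonzero solution of (5), so $T^*>T$. By (12) and $B\ge q/(4\lambda^2)$, this happens whenever $T\ge e$ and

$$T\log M<\lambda-e\log(4\lambda^2)-C_g.$$

The upper limit is therefore at least $1/\log M$. Taking the infimum over $M$ finishes the argument. ∎

If Lehmer's polynomial has the least measure greater than one, the constant in Theorem 3 is about $4.27$ samples of secrecy per bit of the zero-dynamics state.

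### C. Keyless decoder

The preceding results show that the input is determined. Algorithm 1 computes it from the first columns of the ciphertexts.

> **Algorithm 1: Keyless decoding**
>
> **Input:** $c(0),\dots,c(T-1)$, and a nonzero $w\in\mathbb Z[z]$ that is divisible by $f$ modulo $q$ and satisfies $2B\|w\|_1<q$.
>
> 1. Compute $s=w(\sigma)c\bmod q$.
> 2. Compute a point and a basis of the affine lattice
> $$\mathcal Y=\{y'\in\mathbb Z^T:\ w(\sigma)y'=s,\ f(\sigma)y'\equiv f(\sigma)c\}.$$
> 3. Find a short point $\hat y\in\mathcal Y$.
> 4. Solve $\kappa_\xi\equiv c-\hat y$ for $\xi$, and remove the masks from all ciphertexts.

**Proposition 2.** Algorithm 1 recovers $\xi$ in each of the following cases.

1. Suppose that $q>2B\|f\|_1$ and $T^*<\infty$. Take $w=f$ and $T=T^*$, and solve Step 3 by integer programming. For fixed $k$, the running time is polynomial in the input length.
2. Suppose that (11) holds, $f$ is nonresonant, and a polynomial $w$ from Lemma 3 is supplied. Take a suitable $T=O(\lambda^3)$, and use Babai's algorithm in Step 3. The running time is polynomial in the input length, uniformly in $k$.

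*Proof.* We have $w(\sigma)c\equiv w(\sigma)y$ and $\|w(\sigma)y\|<q/2$. Hence $s=w(\sigma)y$ and $y\in\mathcal Y$. Step 2 is a Hermite normal form computation, and $\mathcal Y$ has dimension $\deg w$.

In the first case, $y$ is the only point of $\mathcal Y$ with norm at most $B$. Finding it is an integer program in $k$ variables, which takes polynomial time for fixed $k$ [20].

In the second case, Babai's polynomial-time algorithm [21] returns $\hat y\in\mathcal Y$ with $\|\hat y\|_2\le2^{\ell/2}\|y\|_2$. Thus $d=\hat y-y$ satisfies $\|d\|_2\le2^{\ell/2+1}B\sqrt T$. By (4), we can choose $T=O(\lambda^3)$ so that

$$\mu(\ell)^{T-2\ell+1}>\big(2^{\ell/2+1}B\sqrt T\big)^\ell.$$

If $d\ne0$, Lemma 2 then forces $M(g)=1$, and the last paragraph of the proof of Theorem 2 gives $d\equiv0$. Hence $\hat y\equiv y$, and Proposition 1 applies. ∎

**Remark 3.** The polynomial $w$ depends only on public data and needs to be found once. It plays the role of the advice in [22]. We do not claim that it can always be found in polynomial time. No such search is needed in the first case.

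## IV. Application to Controllers Designed Over $\mathbb R$

In [1, Section IV], a real controller is transformed so that $F$ is the lower shift matrix. Its other matrices are scaled using an integer $S=1/\mathsf s_1$ and rounded. The quantized measurement is multiplied by a public integer $1/\mathsf L$ before encryption, and a rounded residue is fed back.

The last two steps do not affect our analysis. The eavesdropper multiplies $c(t)$ by the inverse of $1/\mathsf L$ modulo $q$, so $B$ only has to bound the quantized measurement. The fed-back signal is public and does not enter (3).

Consider the observer based controller of [1, Section V], with plant matrices $A_p,B_p$ and feedback gain $K$. Choose the canonical coordinates so that the residue row is $H_0=\pm[0,\dots,0,1]$, and let $G_0$ be the real input vector. When the residue vanishes, the observer evolves under $A_p+B_pK$, so $F-G_0H_0$ is similar to that matrix. Thus

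$$\chi(z):=\det(zI-A_p-B_pK)=z^n\pm\sum_{i=1}^n(G_0)_iz^{i-1}.$$

The integer parameters are $H=SH_0$, $G=\lceil SG_0\rfloor$, and $J=S^2$. With coefficientwise rounding, they give

$$Z(z)=S\,\lceil S\chi(z)\rfloor.\tag{13}$$

If the rounded coefficients have no common factor, then $f=\lceil S\chi\rfloor$ and $M(f)\ge S$. The following bound makes the effect of the scale factor explicit.

**Corollary 1.** Suppose that $q>2B\|f\|_1$ and $f$ is irreducible over $\mathbb Q$. If $T\ge2k$ and

$$M(f)^{T-2k+1}>(2B\sqrt T)^k,$$

then $T^*\le T$. In particular, $T^*\le3k$ whenever $M(f)\ge2B\sqrt{3k}$.

*Proof.* A nonzero solution of (5) satisfies the hypotheses of Lemma 2 with $w=f$ and degree bound $k$. Irreducibility gives $g=\pm f$, and (10) contradicts the assumed inequality. ∎

In [1], control accuracy is obtained by increasing $S$. Whenever the rounded polynomial is primitive and irreducible and there is no wrap-around, a scale factor $S\ge2B\sqrt{3n}$ limits secrecy to three times the controller order.

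## V. Numerical Example

We take the two-mass-spring design of [1], with $S=10^4$, measurement step $10^{-4}$, $q\approx7.2\times10^{16}$, and sampling period $0.1$ s. We assume a sensor range of $\pm10$, so $B=10^5$. We use the printed matrices $A_p$, $B_p$, and $K$ in the coordinates of Section IV. The integers in the original implementation may differ from ours.

These matrices give

$$\chi(z)\approx z^4-3.558654z^3+4.750328z^2-2.817272z+0.625951,$$

and (13) gives

$$f(z)=10000z^4-35587z^3+47503z^2-28173z+6260.$$

Since $\|f\|_1=127523$, we have $2B\|f\|_1<2.6\times10^{10}<q$. Modulo $17$, $f$ is a scalar multiple of $z^4+7z^3+14z^2+16z+1$, which has no linear or quadratic factor. Hence $f$ is irreducible over $\mathbb Q$.

For $T=13$,

$$M(f)^6\ge10^{24}>2.8\times10^{23}>(2B\sqrt{13})^4,$$

so Corollary 1 applies. For $T=8$, there are $(2B+1)^8$ admissible inputs. The sequence $f(\sigma)y$ takes at most $(2B\|f\|_1+1)^4$ values, which is fewer. Therefore

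$$9\le T^*\le13.$$

After $1.3$ s of eavesdropping, an integer program in four variables thus reveals the initial state and every past and future controller signal. This holds for every admissible measurement sequence, however noisy, and for every LWE dimension.

For comparison, the zeros have product $0.626$, so one of them has modulus greater than $0.889$. In a real inverse filter, the corresponding error mode keeps more than a fifth of its initial size over the same 13 samples.

## VI. Conclusion

We have quantified what an exactly disclosed residue reveals about the bounded input of a controller satisfying Assumption 1. Without wrap-around, the uncertainty decreases at rates given by the Weil heights of the zeros, and it vanishes in finite time unless a zero is a root of unity. With wrap-around, under (11) and nonresonance, the horizon is at most nearly linear in the bit length of the zero-dynamics state. Its optimal constant is determined by Lehmer's problem.

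In this setting, keeping the input confidential requires disclosing less than the exact residue. Our analysis does not cover systems with more inputs than independent residues, as can occur in [2], because their zero-dynamics has free inputs.
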